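# The Complexity of Mixed Variational Inequalities with a Nongradient Auxiliary Operator

Claude

*Autonomous unpublished manuscript*

**Abstract** Monotone mixed variational inequalities are studied on a bounded closed convex subset of a reflexive Banach space that carries a continuous strongly monotone auxiliary operator. When this operator is a gradient, mirror methods need $O(\kappa)$ oracle calls, where $\kappa\ge1$ is a condition number. It is proved that without the gradient assumption the worst-case complexity, over all such spaces and sets, is $e^{\Theta(\kappa)}$ for large $\kappa$. This holds both for Lipschitz problems and for bounded problems. The lower bound covers randomized methods. It rests on an explicit operator on the simplex that is exponentially smaller than every gradient with the same monotonicity.

**Keywords** Auxiliary problem principle, mixed variational inequalities, oracle complexity, strongly monotone operator.

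## 1 Introduction

Cohen$^{[1,2]}$ proposed to solve optimization problems and variational inequalities through simpler problems governed by an auxiliary operator $\Gamma$. Let $\Gamma$ be strongly monotone with parameter $\beta$ on the feasible set $X$, and call
$$M=\sup_{x,y\in X}|\langle\Gamma(x),x-y\rangle|$$
its *size*. For an accuracy $\varepsilon$ and constants $L,G$, put
$$\kappa_L=\frac{LM}{\beta\varepsilon},\qquad \kappa_G=\frac{G^2M}{\beta\varepsilon^2}.\tag{1.1}$$
If $\Gamma$ is a gradient, a monotone variational inequality can be solved with $O(1+\kappa_G)$ evaluations of an operator bounded by $G$, or with $O(1+\kappa_L)$ evaluations of an $L$-Lipschitz operator. These bounds of Nemirovski and Yudin$^{[3]}$ and Nemirovski$^{[4]}$ hold for every norm. Srebro, et al.$^{[5]}$ showed that a well chosen gradient is nearly optimal for online convex optimization in a general geometry.

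The auxiliary problem is well posed even when $\Gamma$ is not a gradient. Zhu and Marcotte$^{[6]}$ studied such schemes under cocoercivity. Zhang, et al.$^{[7]}$ asked only that $\Gamma$ be strongly monotone, and corrected each auxiliary solution by a descent step in a Hilbert norm. Related corrections were developed by Bùi and Combettes$^{[8]}$ and Giselsson$^{[9]}$. Vyas and Bullins$^{[10]}$ recently considered nongradient operators under relative smoothness conditions. In a Hilbert space, however, a translated multiple of the identity has the same $\beta$ as $\Gamma$ and at most twice its size. The value of a nongradient operator can therefore be seen only in other norms. To our knowledge, it has not been determined what complexity $\beta$ and $M$ alone guarantee, or how much smaller than a gradient such an operator can be.

We answer both questions for continuous $\Gamma$ on bounded closed convex subsets of reflexive spaces.

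1) Monotone mixed variational inequalities can be solved with $e^{O(1+\kappa_L)}$ oracle calls in the Lipschitz case and $e^{O(\kappa_G)}$ calls in the bounded case (Theorems 3.1 and 3.2). The first bound also counts auxiliary problems. The second counts oracle calls only.

2) For large $\kappa_L$ and $\kappa_G$, both bounds are optimal in the worst case, up to the constant in the exponent, among all deterministic and randomized methods (Theorem 3.3).

3) On the $n$-point simplex with the dyadic norm, the best ratio $M/\beta$ has order $\ln\ln n$, while for gradients it has order $\ln n$. For the Kolmogorov distance the best ratio lies between the orders $\ln\ln n$ and $(\ln\ln n)^2$, again against $\ln n$ (Theorem 3.4).

Thus, in the worst case over geometries, dropping the gradient assumption turns the rates $1/N$ and $1/\sqrt N$ into $1/\ln N$ and $1/\sqrt{\ln N}$.

Several ingredients are classical. Algorithm 3.1 combines Browder's regularization$^{[11]}$ with continuation in a parameter, as in Gaponenko$^{[12]}$. The passage from martingales to a method is the minimax argument of online learning$^{[13]}$. Lemma 3.1 is a discrete form of Tanaka's inequality for reflected paths$^{[14]}$, and Lemma 3.3 is an estimate of Young's type$^{[15]}$. The use of triangular systems and dyadic trees follows James$^{[16]}$ and Pisier$^{[17]}$. The main new steps are Proposition 3.2, the operator (3.7) and the family (3.10).

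## 2 Preliminaries

Let $E$ be a real reflexive Banach space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $X\subset E$ be bounded, closed and convex, with diameter $\Delta>0$. Let $F:X\to E^*$ be monotone, and let $\phi:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The mixed variational inequality asks for $x^*\in X$ with
$$\langle F(x^*),y-x^*\rangle+\phi(y)-\phi(x^*)\ge0,\quad\forall y\in X.\tag{2.1}$$
A point $x\in X$ is an *$\varepsilon$-solution* if
$$\langle F(y),x-y\rangle+\phi(x)-\phi(y)\le\varepsilon,\quad\forall y\in\operatorname{dom}\phi.\tag{2.2}$$

An *auxiliary operator* is a continuous mapping $\Gamma:X\to E^*$ of finite size $M$ such that, for some $\beta>0$,
$$\langle\Gamma(x)-\Gamma(y),x-y\rangle\ge\beta\|x-y\|^2,\quad\forall x,y\in X.$$
In particular $\Delta^2\le2M/\beta$. We consider two classes of problems.

(H$_1$) $F$ is $L$-Lipschitz, $\phi$ is known, and the oracle returns $F(x)$.

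(H$_2$) $\phi$ is finite, and the oracle returns $F(x)+\gamma(x)$, where $\gamma(x)\in\partial\phi(x)$ and $\|F(x)+\gamma(x)\|_*\le G$ for all $x\in X$.

A method knows $E$, $X$ and $\Gamma$, and calls the oracle at points of $X$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Fix $\lambda>0$. For a continuous monotone $B:X\to E^*$ and $u\in E^*$, consider the problem of finding $\omega\in X$ with
$$\langle\Gamma(\omega)+B(\omega)+u,y-\omega\rangle+\lambda[\phi(y)-\phi(\omega)]\ge0,\quad\forall y\in X.\tag{2.3}$$
A continuous monotone mixed variational inequality on a bounded closed convex subset of a reflexive space is solvable$^{[18]}$. Hence (2.3) has a solution $S_B(u)$, which is unique by strong monotonicity. Computing $S_0(u)$ is called *solving an auxiliary problem*. The problem used in [7] is the case $u=\lambda F(x)-\Gamma(x)$.

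**Lemma 2.1** *Let $B$ and $B'$ be continuous and monotone.*

(i) *$\|S_B(u)-S_B(u')\|\le\|u-u'\|_*/\beta$.*

(ii) *$x=S_B(u)$ if and only if $x=S_{B'}(u+B(x)-B'(x))$.*

(iii) *If $\omega=S_B(u)$, then $\langle B(\omega)+u,\omega-y\rangle+\lambda[\phi(\omega)-\phi(y)]\le M$ for all $y\in X$.*

*Proof* For (i), test each inequality with the solution of the other and add. In (ii) both sides express the same inequality for $x$. Part (iii) follows from (2.3) and the definition of $M$. ∎

## 3 Main Results

We first prove the two upper bounds. We then construct a small nongradient operator and use it to show that they are optimal.

Assume (H$_1$), and set
$$\lambda=2M/\varepsilon,\qquad m=\lceil10\kappa_L\rceil,\qquad\delta=\lambda/m.$$
Define procedures $P_0,\dots,P_m$ by $P_0(u,x)=S_0(u)$ and
$$P_i(u,x)=P_{i-1}(u+\delta F(x'),x'),\quad\text{where } x'=P_{i-1}(u+\delta F(x),x).$$

**Proposition 3.1** *For $0\le i\le m$, $u\in E^*$ and $x\in X$,*
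$$\|P_i(u,x)-S_{i\delta F}(u)\|\le\tfrac14\|x-S_{i\delta F}(u)\|.$$

*Proof* The case $i=0$ is trivial. Suppose the claim holds for $i-1$. Put $\bar x=S_{i\delta F}(u)$, $r=\|x-\bar x\|$ and $z=S_{(i-1)\delta F}(u+\delta F(x))$. By Lemma 2.1(i) and (ii), $\|z-\bar x\|\le\delta Lr/\beta\le r/5$. Hence
$$\|x'-\bar x\|\le\tfrac14\|x-z\|+\|z-\bar x\|\le\tfrac14\cdot\tfrac65r+\tfrac15r=\tfrac12r.$$
The second call of $P_{i-1}$ halves the distance again. ∎

This leads to the following method.

**Algorithm 3.1**

**Step 0** Choose $x^0\in X$ and set $k:=0$.

**Step 1** Compute $x^{k+1}=P_m(0,x^k)$ and set $k:=k+1$.

**Step 2** If $k<m$, go to Step 1. Otherwise return $\omega=S_0(\lambda F(x^m))$.

**Theorem 3.1** *Under (H$_1$), Algorithm 3.1 returns an $\varepsilon$-solution after at most $m2^{m+1}$ auxiliary problems and at most $m2^{m+1}$ oracle calls, where $m=\lceil10\kappa_L\rceil$.*

*Proof* One call of $P_m$ uses $2^m$ auxiliary problems and $2^{m+1}-2$ evaluations of $F$, which gives the counts.

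Let $\bar x=S_{\lambda F}(0)=S_0(\lambda F(\bar x))$. By Proposition 3.1, $\|x^m-\bar x\|\le4^{-m}\Delta$. Since $\lambda L/\beta=2\kappa_L$, Lemma 2.1(i) gives $\|\omega-x^m\|\le(1+2\kappa_L)4^{-m}\Delta$. Also $L\Delta^2\le2\kappa_L\varepsilon$. By Lemma 2.1(iii), for every $y\in X$,
$$\langle F(\omega),\omega-y\rangle+\phi(\omega)-\phi(y)\le\frac M\lambda+L\Delta\|\omega-x^m\|\le\frac\varepsilon2+2\kappa_L(1+2\kappa_L)4^{-m}\varepsilon\le\varepsilon.$$
Monotonicity of $F$ now gives (2.2). ∎

Under (H$_2$) there is no contraction to iterate, and no Bregman distance whose increments could be summed. We use instead a monotone operator that assigns its weights to an ordered list of constraints one after another.

Fix $x^0\in X$, $0<\theta\le\Delta$ and $a_1,\dots,a_R\in E^*$ with $\|a_k\|_*\le1$. Define
$$r_k(x)=\langle a_k,x-x^0\rangle,\qquad\mu_0(x)=\theta,\qquad\mu_k(x)=\min\{\mu_{k-1}(x),r_k(x)\},$$
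$$p_k(x)=\mu_{k-1}(x)-\mu_k(x)\ge0,\qquad A(x)=-\sum_{k=1}^Rp_k(x)a_k.\tag{3.1}$$
On $X$ we have $-\Delta\le\mu_k\le\theta$, so $\sum_kp_k\le2\Delta$.

**Lemma 3.1** *The operator $A$ is continuous and monotone.*

*Proof* Continuity is clear. Let primes denote values at $x'$, and put $e_k=\mu_k-\mu_k'$, so that $e_0=0$. If $p_k>0$, then $r_k=\mu_k$, while $r_k'\ge\mu_k'$ always holds. Thus $p_k(r_k'-r_k)\ge-p_ke_k$. In the same way $p_k'(r_k-r_k')\ge p_k'e_k$. Therefore
$$\langle A(x)-A(x'),x-x'\rangle=\sum_k(p_k-p_k')(r_k'-r_k)\ge\sum_k(e_k-e_{k-1})e_k\ge\tfrac12e_R^2.\qquad∎$$

In the next two propositions $S_B$ is taken with $\phi=0$. We write
$$U_j(t)=\Big\{-\sum_{k\le j}c_ka_k:\ c_k\ge0,\ \sum_kc_k\le t\Big\},\qquad U_0(t)=\{0\}.$$

**Proposition 3.2** *Let $\beta=1$, $I=\lceil128M/\theta^2\rceil$ and $R>4^{I+1}\Delta/\theta$. Suppose that*
$$|r_k(S_0(u))|\le\Delta/R\quad\text{for all }1\le k\le R\text{ and }u\in U_{k-1}(I\Delta/8).\tag{3.2}$$
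*Then no $z\in X$ satisfies $r_k(z)\ge\theta$ for all $k$.*

*Proof* Put $T_j(x)=\mu_j(x)-\min\{\mu_R(x),0\}$. This function is $2$-Lipschitz, and
$$\sum_{k>j}p_k(x)\le T_j(x)\le2\Delta.$$
Write $S^i=S_{(i/16)A}$. We claim that, for $0\le i\le I$, $j\ge0$, $d\ge1$ and $j+d\le R$,
$$T_{j+d}(S^i(u))\le\frac{2\Delta\,4^i}{d},\quad\forall u\in U_j\big((I-i)\Delta/8\big).\tag{3.3}$$

Let $i=0$ and $x=S_0(u)$. By (3.2), $|r_k(x)|\le\Delta/R$ for all $k>j$. Hence $\mu_{j+d}(x)\le\Delta/R$ and $\min\{\mu_R(x),0\}\ge\min\{\mu_{j+d}(x),-\Delta/R\}$. It follows that $T_{j+d}(x)\le2\Delta/R\le2\Delta/d$.

Suppose that (3.3) holds for $i-1$. Fix $j$ and $u$, put $x=S^i(u)$, and use induction on $d$. The case $d=1$ follows from $T_{j+1}\le2\Delta$. For $d\ge2$, let $e=\lceil d/2\rceil$, so that $e<d$ and $d-e\ge d/3$. Set
$$u'=u-\frac1{16}\sum_{k\le j+e}p_k(x)a_k\in U_{j+e}\big((I-i+1)\Delta/8\big).$$
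By Lemma 2.1(ii), $x=S^{i-1}(u+A(x)/16)$. Lemma 2.1(i) then gives $\|x-S^{i-1}(u')\|\le T_{j+e}(x)/16$. The two induction hypotheses yield
$$T_{j+d}(x)\le T_{j+d}(S^{i-1}(u'))+\frac18T_{j+e}(x)\le\frac{2\Delta\,4^{i-1}}{d/3}+\frac18\cdot\frac{2\Delta\,4^i}{d/2}=\frac{2\Delta\,4^i}d.$$
This proves (3.3).

Now take $x=S^I(0)$. By (3.3) with $j=0$ and $d=R$, we have $\mu_R(x)\le T_R(x)<\theta/2$. If a point $z$ as in the statement existed, then
$$\langle A(x),x-z\rangle=\sum_kp_k(x)\big(r_k(z)-r_k(x)\big)\ge\sum_kp_k(x)\big(\theta-\mu_k(x)\big)\ge\tfrac12\big(\theta-\mu_R(x)\big)^2>\frac{\theta^2}8.$$
Here we used $\theta-\mu_k=p_1+\dots+p_k$. Lemma 2.1(iii) would give $M>I\theta^2/128\ge M$, a contradiction. ∎

Block averages of a martingale satisfy (3.2) with high probability. This gives a law of large numbers.

**Proposition 3.3** *For every $\theta>0$ there is a positive integer $N\le\exp(CM/(\beta\theta^2))$ with the following property. If $\xi_1,\dots,\xi_N$ are $E^*$-valued martingale differences on a finite probability space and $\|\xi_i\|_*\le1$, then*
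$$\mathbb E\sup_{z\in X}\Big\langle\frac1N\sum_{i=1}^N\xi_i,\ z-x^0\Big\rangle\le3\theta.\tag{3.4}$$

*Proof* Dividing $\Gamma$ by $\beta$, we may assume $\beta=1$. If $\theta>\Delta$, take $N=1$. Otherwise $M/\theta^2\ge1/2$. Take $I$ as in Proposition 3.2, let $R$ be the least integer exceeding $4^{I+1}\Delta/\theta$, and put
$$K=\lceil R\Delta/\theta\rceil,\qquad\ell=\big\lceil8R^2\big(K\ln(1+IRK)+\ln(2K\Delta/\theta)\big)\big\rceil,\qquad N=K\ell.$$
Since $\Delta/\theta\le\sqrt I$ and $I\le130M/\theta^2$, the bound on $N$ holds.

Split the martingale into $K$ consecutive blocks of length $\ell$, with averages $a_1,\dots,a_K$. Define $U_j$ from these averages. Let $\Omega$ be the event that
$$|\langle a_k,S_0(u)-x^0\rangle|\le\Delta/R\quad\text{for all }k\le K\text{ and }u\in U_{k-1}(I\Delta/8).$$

Round the coefficients of $u$ down to multiples of $\Delta/(2RK)$. This moves $S_0(u)$ by at most $\Delta/(2R)$, and there are at most $(1+IRK)^K$ rounded coefficient vectors. For each of them, the point $w=S_0(u)$ is determined before block $k$ begins, and $|\langle\xi_i,w-x^0\rangle|\le\Delta$. The Azuma–Hoeffding inequality$^{[19]}$ gives
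$$\mathbb P\big(|\langle a_k,w-x^0\rangle|>\Delta/(2R)\big)\le2e^{-\ell/(8R^2)}.$$
A union bound shows that $\mathbb P(\Omega^c)\le\theta/\Delta$.

On $\Omega$, every subsequence of $a_1,\dots,a_K$ of length $R$ satisfies (3.2). By Proposition 3.2, each $z\in X$ has fewer than $R$ indices $k$ with $\langle a_k,z-x^0\rangle\ge\theta$. The supremum in (3.4) is therefore at most $\theta+R\Delta/K\le2\theta$ on $\Omega$. It is always at most $\Delta$, and (3.4) follows. ∎

**Theorem 3.2** *Under (H$_2$), there is a deterministic method that returns an $\varepsilon$-solution after at most $e^{C\kappa_G}$ oracle calls.*

*Proof* Translate so that $x^0=0$. Take $N$ from Proposition 3.3 with $\theta=\varepsilon/(6G)$. Define functions on $E^*$ by
$$V_0(y)=\max_{z\in X}\langle y,z\rangle,\qquad V_{k+1}(y)=\min_{x\in X}\ \sup_{\|g\|_*\le G}\big\{\langle g,x\rangle+V_k(y-g)\big\}.\tag{3.5}$$
By induction, $V_k$ is finite and $V_k(y+y')\le V_k(y)+V_0(y')$. The minimum is attained because $X$ is weakly compact.

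Replace $g$ by a finitely supported random vector. The resulting function is affine and weakly continuous in $x$, and affine in the law of $g$. The minimax theorem$^{[20]}$ gives
$$V_{k+1}(y)=\sup\big\{\mathbb EV_k(y-g)-V_0(-\mathbb Eg)\big\}\le\sup\mathbb EV_k(y-g+\mathbb Eg),$$
where the suprema are over these laws. Iterating, we see that $V_N(0)$ is at most the supremum of $\mathbb EV_0(\xi_1+\dots+\xi_N)$ over martingale differences on finite probability spaces with $\|\xi_i\|_*\le2G$. By (3.4), $V_N(0)\le6G\theta N=\varepsilon N$.

Start from $y^0=0$. For $k=1,\dots,N$, let $x^k$ attain the minimum defining $V_{N-k+1}(y^{k-1})$, and set $g^k=F(x^k)+\gamma(x^k)$ and $y^k=y^{k-1}-g^k$. Then $\langle g^k,x^k\rangle+V_{N-k}(y^k)\le V_{N-k+1}(y^{k-1})$. Summing gives
$$\sum_{k=1}^N\langle g^k,x^k-z\rangle\le\varepsilon N,\quad\forall z\in X.$$
Each term is at least $\langle F(z),x^k-z\rangle+\phi(x^k)-\phi(z)$. Hence the average of the points $x^k$ satisfies (2.2). ∎

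Proposition 3.3 also restricts the geometry of $X$. A *$\rho$-tree of height $D$* is a family of points $x_v$, indexed by binary words of length at most $D$, such that $x_v=(x_{v0}+x_{v1})/2$ and $\|x_{v1}-x_{v0}\|\ge\rho$ whenever $v$ has length less than $D$.

**Corollary 3.1** *If $X$ carries an auxiliary operator and contains a $\rho$-tree of height $D\ge1$, then*
$$M/\beta\ge c\rho^2\ln D.\tag{3.6}$$

*Proof* Take $N$ from Proposition 3.3 with $\theta=\rho/7$, and suppose that $D\ge N$. Let $f_v$ be a unit functional norming $x_{v1}-x_{v0}$. Follow a uniformly random path $v_0,\dots,v_N$ from the root. Put $\xi_j=f_{v_{j-1}}$ if the $j$-th digit is $1$, and $\xi_j=-f_{v_{j-1}}$ otherwise. Then
$$\mathbb E\langle\xi_j,x_{v_N}-x^0\rangle=\mathbb E\langle\xi_j,x_{v_j}\rangle\ge\rho/2>3\theta,$$
contrary to (3.4). Thus $D<N$. ∎

We turn to the construction. From now on $n=2^D$, and $X$ is the set of probability vectors on $\{1,\dots,n\}$. After a translation, $X$ lies in the space $E=\{h\in\mathbb R^n:\sum_th_t=0\}$.

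The dyadic intervals of $\{1,\dots,n\}$ are called *nodes*. They form a binary tree of depth $D$. We write $h(v)=\sum_{t\in v}h_t$. Sums over $\{v,w\}$ run over the unordered pairs of siblings. For $0<\tau\le1/D$, put $\hat x(v)=x(v)+\tau$ and define
$$\langle\Gamma_\tau(x),h\rangle=\sum_{\{v,w\}}\big(\hat x(w)h(v)-\hat x(v)h(w)\big)\ln\frac{\hat x(v)}{\hat x(w)}.\tag{3.7}$$
We also need
$$q(h)=\sum_{\{v,w\}}2|h(v)h(w)|+\sum_th_t^2,\qquad Q_x(h)=\sum_{\{v,w\}}\Big(\frac{\hat x(w)}{\hat x(v)}h(v)^2+\frac{\hat x(v)}{\hat x(w)}h(w)^2\Big)+\sum_th_t^2.$$
Clearly $Q_x\ge q$.

**Lemma 3.2** (i) *The size of $\Gamma_\tau$ is at most $4\ln(1+1/\tau)$.*

(ii) *For $x\in X$ and $h\in E$, the derivative of $r\mapsto\langle\Gamma_\tau(x+rh),h\rangle$ at $0$ is $Q_x(h)$. In particular, $\langle\Gamma_\tau(x)-\Gamma_\tau(y),x-y\rangle\ge q(x-y)$.*

(iii) *For pairwise disjoint nodes $v_1,\dots,v_k$, we have $\sum_ih(v_i)^2\le q(h)$.*

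*Proof* (i) The coefficient of $h_t$ in (3.7) is $\sum\hat x(w)\ln(\hat x(v)/\hat x(w))$, where $v$ runs over the $D$ nonroot nodes containing $t$ and $w$ is the sibling of $v$. These siblings are disjoint, so $\sum\hat x(w)\le1+D\tau\le2$. Each logarithm is at most $\ln(1+1/\tau)$ in absolute value. Finally, $\sum_t|x_t-y_t|\le2$.

(ii) Expanding the square repeatedly shows that, for every node $v_0$,
$$h(v_0)^2=\sum_{t\in v_0}h_t^2+\sum_{\{v,w\}:\ v,w\subset v_0}2h(v)h(w).\tag{3.8}$$
The first factor in each term of (3.7) is constant along the line $x+rh$. The derivative of the term is therefore
$$\big(\hat x(w)h(v)-\hat x(v)h(w)\big)\Big(\frac{h(v)}{\hat x(v)}-\frac{h(w)}{\hat x(w)}\Big)=\frac{\hat x(w)}{\hat x(v)}h(v)^2+\frac{\hat x(v)}{\hat x(w)}h(w)^2-2h(v)h(w).$$
By (3.8) at the root, the terms $-2h(v)h(w)$ add up to $\sum_th_t^2$. This gives $Q_x(h)$, and integration along a segment gives the inequality.

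(iii) Apply (3.8) to each $v_i$. Different $v_i$ involve different pairs and different leaves. ∎

**Lemma 3.3** *Let $h,g\in E$ satisfy $q(h)\le1$ and $q(g)\le1$. Let $v_0\supset v_1\supset\dots\supset v_J$ be nodes, with $v_0$ the root, and write $h_j=h(v_j)$ and $g_j=g(v_j)$. Then*
$$\Big|\sum_{j=1}^J(h_j-h_{j-1})g_j\Big|\le6.\tag{3.9}$$

*Proof* Put $\sigma(r)=r|r|$. For siblings $v,w$,
$$|\sigma(h(v)+h(w))-\sigma(h(v))|\le2|h(v)h(w)|+h(w)^2.$$
Sum this along the full path to $v_J$ and use Lemma 3.2(iii). The triangle inequality gives $\sum_j|\sigma(h_j)-\sigma(h_{j-1})|\le2$.

Extend $h_j$ to a piecewise linear function $\bar h$ on $[0,J]$. Then $\int|\bar h\bar h'|\le1$. Since $(a-b)^2\le2|\sigma(a)-\sigma(b)|$, we also have $\sum_j(h_j-h_{j-1})^2\le4$. The same estimates hold for $g$ and its extension $\bar g$.

Define $\Phi=\bar g\,\operatorname{sgn}(\bar h)\min\{|\bar h|,|\bar g|\}$. Where $|\bar h|\le|\bar g|$, we have $\Phi=\bar h\bar g$. Elsewhere $\Phi=\operatorname{sgn}(\bar h)\bar g|\bar g|$. In both cases
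$$|\bar g\bar h'-\Phi'|\le|\bar h\bar h'|+2|\bar g\bar g'|\quad\text{almost everywhere}.$$
Also $\Phi(0)=0$ and $|\Phi(J)|\le1$, so $|\int\bar g\bar h'|\le4$. The sum in (3.9) equals $\int\bar g\bar h'+\frac12\sum_j(h_j-h_{j-1})(g_j-g_{j-1})$, and the last term is at most $2$ in absolute value. ∎

**Theorem 3.3** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\beta,M,L,\varepsilon>0$ satisfy $\kappa_L\ge\kappa_0$. Then there exist a finite-dimensional normed space, a polytope $X$, an auxiliary operator with parameter $\beta$ and size at most $M$, and a finite family of problems with $\phi=0$ satisfying (H$_1$), for which the following holds. Every deterministic or randomized method that makes at most $N$ oracle calls, and finds an $\varepsilon$-solution of each problem in the family with probability at least $1/2$, has $N\ge e^{c\kappa_L}$.*

*The same statement holds with $G$, (H$_2$) and $\kappa_G$ in place of $L$, (H$_1$) and $\kappa_L$.*

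*Proof* Let $d$ be a positive integer, and put $b=25d$, $D=bd$ and $\eta=1/(16d)$. Give $E$ the norm whose unit ball is the convex hull of $\{q\le1\}$. Then $\|h\|^2\le q(h)$, and the norm of a linear or bilinear form can be estimated on $\{q\le1\}$. By Lemma 3.2, $\Gamma_{1/D}$ has parameter $1$ and size at most $M_0=4\ln(25d^2+1)$.

*The family.* Let $\math V$ be the set of nodes at depths $b,2b,\dots,db$. For a leaf $s$, let $v_j$ be the node of depth $jb$ containing $s$. Write $x_j=x(v_j)$ for $0\le j\le d$, and likewise for other vectors. Put $\chi(t)=\max\{0,1+\eta\ln t\}$, with $\chi(0)=0$. Define
$$\langle F_s(x),g\rangle=\sum_{j=1}^d\chi(x_{j-1})(x_j-x_{j-1})g_j+\eta\sum_{v\in\mathcal V}x(v)g(v).\tag{3.10}$$
Since $1=x_0\ge x_1\ge\dots\ge x_d\ge0$, and $|g(v)|\le1$ when $q(g)\le1$, we have $\|F_s(x)\|_*\le1+\eta d\le2$.

Along a segment with direction $h$, the function (3.10) is Lipschitz. At all but finitely many points its derivative is
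$$\sum_{j=1}^d\chi(x_{j-1})(h_j-h_{j-1})g_j+\sum_{j=1}^dc_jh_{j-1}g_j+\eta\sum_{v\in\mathcal V}h(v)g(v).\tag{3.11}$$
Here $|c_j|\le\eta$, because $0\le t\chi'(t)\le\eta$. The numbers $\chi(x_{j-1})$ are nonnegative, nonincreasing and start at $1$. The first sum is therefore a convex combination of the sums in (3.9).

Take $g=h$. Since $h_0=0$, each sum $\sum_{j\le J}(h_j-h_{j-1})h_j$ is nonnegative. The second sum in (3.11) is at least $-\eta\sum_jh_j^2$, and the third compensates for it. Thus $F_s$ is monotone.

If $q(h),q(g)\le1$, then Lemmas 3.3 and 3.2(iii) bound (3.11) by $6+2\eta d$ in absolute value. Thus $F_s$ is $7$-Lipschitz.

*An approximate solution identifies $s$.* Suppose that $x_d\le1/2$. Let $e^s$ be the vertex of $X$ at $s$, and put $y=(x+e^s)/2$. Then $x-y=y-e^s$, all $y_j\ge1/2$, and $y_d\le3/4$. Hence
$$\begin{aligned}\langle F_s(y),x-y\rangle&\ge\chi(\tfrac12)\sum_j(y_{j-1}-y_j)(1-y_j)-\eta\sum_{j=1}^dy_j(1-y_j)\\&\ge\frac{\chi(\frac12)(1-y_d)^2}2-\frac{\eta d}4\ge\frac{0.95}{32}-\frac1{64}>\frac1{100}.\end{aligned}$$
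So a $1/100$-solution has mass greater than $1/2$ at $s$. No point is such a solution for two different leaves.

*One call reveals little.* Fix a query $x$. Let $J$ be the first index with $x_J\le e^{-16d}$, or $J=d$ if there is none. The terms with $j>J$ in the first sum of (3.10) vanish, so the answer $F_s(x)$ is determined by $v_J$.

The node $v_{J-1}$ has mass greater than $e^{-16d}$. There are at most $de^{16d}\le2^b$ such nodes at depths $0,b,\dots,(d-1)b$. Each has $2^b$ descendants $b$ levels below. Hence the query has at most $2^{2b}$ possible answers.

A deterministic method with at most $N$ calls thus has at most $2^{2bN}$ outputs. For a uniformly random $s$, it succeeds with probability at most $2^{2bN-bd}$. Conditioning on the random choices extends this bound to randomized methods. Success probability $1/2$ therefore requires $N\ge d/2$.

*Scaling.* Multiply $F_s$ by $100\varepsilon$, the norm by $a>0$, and $\Gamma_{1/D}$ by $\beta a^2$. The accuracy becomes $\varepsilon$, the parameter becomes $\beta$, and the size is at most $\beta a^2M_0$.

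With $a^2=700\varepsilon/L$, the operators are $L$-Lipschitz, and the size is at most $M$ whenever $700M_0\le\kappa_L$. With $a=200\varepsilon/G$, they are bounded by $G$, and the size is at most $M$ whenever $4\cdot10^4M_0\le\kappa_G$. Choosing the largest admissible $d$ proves both statements. ∎

Finally, we compare general auxiliary operators with gradients for two standard norms, the dyadic norm and the Kolmogorov norm:
$$\|h\|_{\rm dy}=\max_v|h(v)|,\qquad\|h\|_{\rm K}=\max_t|h_1+\dots+h_t|.$$

**Theorem 3.4** *Let $n=2^D$ with $D\ge2$. Let $\mathcal M$ be the infimum of $M/\beta$ over all auxiliary operators on the simplex, and let $\mathcal M^{\nabla}$ be the infimum over gradients of convex functions.*

(i) *For $\|\cdot\|_{\rm dy}$, we have $c\ln D\le\mathcal M\le C\ln D$.*

(ii) *For $\|\cdot\|_{\rm K}$, we have $c\ln D\le\mathcal M\le C(\ln D)^2$.*

(iii) *For both norms, $cD\le\mathcal M^{\nabla}\le CD$.*

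*Proof* The uniform distributions on the nodes form a $1$-tree of height $D$ in both norms. Corollary 3.1 gives the lower bounds in (i) and (ii).

If $\Gamma=\nabla\psi$, the mean of $\psi$ over a level of this tree increases by at least $\beta/8$ from one level to the next. Hence $M\ge\max\psi-\min\psi\ge\beta D/8$. Conversely, the gradient with coordinates $\ln(x_t+1/n)$ has size at most $\ln(n+1)$. By the Cauchy–Schwarz inequality it has parameter $1/2$ for the $\ell_1$ norm, which dominates both norms. This proves (iii).

The upper bound in (i) follows from Lemma 3.2 with $\tau=1/D$.

For the upper bound in (ii), take $\tau=D^{-3}$ and define
$$\langle\Gamma(x),h\rangle=(\ln D)\langle\Gamma_\tau(x),h\rangle+D\sum_v\min\{x(v),D^{-2}\}h(v).$$
Its size is at most $C(\ln D)^2$. Along a segment with direction $h$, its derivative is almost everywhere
$$(\ln D)Q_x(h)+DQ'_x(h),\quad\text{where } Q'_x(h)=\sum_{v:\ x(v)<D^{-2}}h(v)^2.$$
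It suffices to show that this derivative is at least $c\|h\|_{\rm K}^2$.

Let $v_0,\dots,v_D$ be the path from the root to a leaf $t$, and let $w_j$ be the sibling of $v_j$. Then
$$|h_1+\dots+h_t|\le|h_t|+\sum_j|h(w_j)|,\qquad h_t^2\le Q_x(h).$$
We divide the indices $j$ into three groups and apply the Cauchy–Schwarz inequality to each.

The indices with $x(v_{j-1})<D^{-2}$ contribute at most $(DQ'_x(h))^{1/2}$.

Among the others, at most $1+2\log_2D$ satisfy $x(v_j)\le x(v_{j-1})/2$. By Lemma 3.2(iii), they contribute at most $C((\ln D)Q_x(h))^{1/2}$.

For each remaining index, $x(v_j)>x(v_{j-1})/2\ge D^{-2}/2$, so
$$\frac{\hat x(w_j)}{\hat x(v_j)}\le2\ln\frac{x(v_{j-1})}{x(v_j)}+\frac2D.$$
These ratios add up to at most $2\ln(2D^2)+2$. Since $Q_x(h)$ contains the terms $\hat x(v_j)h(w_j)^2/\hat x(w_j)$, this group also contributes at most $C((\ln D)Q_x(h))^{1/2}$. The required bound follows. ∎

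**Remark 3.1** The ratio $M/\beta$ also controls the stability of regularization. Let $F$ be continuous and monotone, and put $\lambda=M/\varepsilon$. By Lemma 2.1, $x(F)=S_{\lambda F}(0)$ is an $\varepsilon$-solution, and for another such operator $F'$,
$$\|x(F)-x(F')\|\le\frac M{\beta\varepsilon}\sup_{x\in X}\|F(x)-F'(x)\|_*.$$
For the dyadic norm on the simplex, the operator (3.7) reduces the factor $M/\beta$ in this guarantee from order $\ln n$ to order $\ln\ln n$. No auxiliary operator gives a smaller order.

## 4 Conclusions

A continuous strongly monotone auxiliary operator on a bounded closed convex subset of a reflexive space suffices to solve Lipschitz or bounded monotone mixed variational inequalities, with an oracle complexity independent of the dimension. In the worst case this complexity is exponential in the quantity that bounds it linearly for gradients. The reason is that a nongradient operator can be exponentially smaller than every gradient on the same set.

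Two questions remain open. The method of Theorem 3.2 evaluates the recursion (3.5), and we do not know whether $e^{O(\kappa_G)}$ auxiliary problems can replace this computation. For the Kolmogorov norm, Theorem 3.4 leaves a gap between $\ln\ln n$ and $(\ln\ln n)^2$.
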